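# Limits of Constraint-Based OPTIONAL Elimination in SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrity constraints can make a SPARQL query with OPTIONAL equivalent to one that uses only AND and projection. We study how large such a rewriting must be under a fixed set of tuple- and equality-generating dependencies. (a) For safe constraints and fixed OPTIONAL nesting depth $r\ge 2$, a rewriting of $r$-fold exponential size exists whenever any rewriting does. One weakly acyclic set attains this bound for every $r\ge2$, while polynomial size suffices for $r\le 1$. (b) Under that set, there are queries for which lowering the depth from $r$ to $s\ge2$ costs exactly $r-s$ exponentials. (c) Without safety there need be no computable bound, even for two nested OPTIONALs and constraints whose chase is polynomial on every instance when rules without existential quantifiers have priority. Rossman's homomorphism preservation theorem fails on the finite models of these constraints.

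## 1 Introduction

SPARQL queries retrieve data from RDF graphs by combining triple patterns with the operators AND, UNION, FILTER, and OPTIONAL (OPT for short). Schmidt, Meier, and Lausen [15] identified OPT as the expensive operator: every additional level of OPT nesting moves evaluation one level up the polynomial hierarchy. They also proposed to optimize queries by means of integrity constraints. Their framework minimizes AND-only queries with the Chase & Backchase algorithm [4] and includes a rule that turns OPT into AND when the constraints guarantee a match. To ensure that the chase terminates, they introduced *safe* constraints, which generalize the weakly acyclic ones [5].

Their rule removes an OPT without enlarging the query, but it covers only one situation. The best conceivable extension would find an AND-only equivalent whenever there is one. We ask how large the output of such an optimizer must be. The answer depends on two notions that [15] treats separately, the nesting depth of OPT and the safety of the constraints.

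The closest earlier work concerns first-order logic without constraints. Rossman [12] proved that a sentence preserved under homomorphisms between finite structures is equivalent on them to a union of conjunctive queries. He later improved the bounds using circuit complexity [13], and then related quantifier rank and alternation tightly to structural parameters of minimal models [14]. The growth in length can be non-elementary, by a result of Gurevich and Shelah presented in [12]; see also [3]. These upper bounds do not apply here, because our queries need only behave like conjunctive queries on documents that satisfy the constraints. Homomorphism preservation can fail on restricted classes, such as planar graphs [2] and finite lattices [7]. Lattices can be axiomatized by dependencies, but the chase for these does not terminate.

We obtain the following results, where $\exp_r$ denotes a tower of $r$ exponentials.

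- Under one weakly acyclic constraint set, there are queries of size $O(n)$ and nesting depth $r\ge2$ that have AND-only equivalents, but whose OPT-free equivalents all have size $\Omega(\exp_r(n))$.
- The height of this tower is optimal. For every fixed safe set and fixed $r\ge2$, size $\exp_r(O(n))$ suffices whenever an AND-only equivalent exists. For depth one the bound is polynomial.
- For our example queries and $2\le s\le r$, the smallest equivalent of depth at most $s$ has size $\Theta(\exp_{r-s}(n))$.
- A terminating chase cannot replace safety. For a fixed constraint set with a polynomial Datalog-first chase, there is no computable bound at depth two, and homomorphism preservation fails on the finite models.

All bounds are unconditional.

**Structure.** Section 2 fixes notation. Section 3 treats safe constraints, Section 4 the reduction of nesting depth, and Section 5 constraints that are not safe. We conclude in Section 6. The appendix contains the proofs.

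## 2 Preliminaries

**RDF.** A *document* $D$ is a finite set of triples, and $\mathrm{dom}(D)$ is the set of its terms. All constants in our queries and constraints are IRIs. The distinction between IRIs, blank nodes, and literals then plays no role, and we read auxiliary objects such as nulls or pairs as fresh IRIs.

**SPARQL Syntax.** We use the language of [15]. *Expressions* are built from triple patterns by AND, UNION, OPT, and FILTER. Filter conditions are Boolean combinations of $\mathit{bnd}(x)$, $x=c$, and $x=y$. We omit the question marks on variables. A *query* has the form $\mathrm{SELECT}_W(E)$ for an expression $E$ and a set $W$ of variables. It is *Boolean* if $W=\emptyset$, and *AND-only* if $E$ uses no other operator.

The *size* $|Q|$ counts triple patterns and atomic filter conditions. The *OPT-rank* is the largest number of OPT operators on a root-to-leaf path of the syntax tree.

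**SPARQL Semantics.** The result $[\![E]\!]_D$ is a set of partial mappings from variables to terms. A triple pattern returns its matches, AND returns the unions of compatible mappings, and UNION is set union. The expression $E_1\ \mathrm{OPT}\ E_2$ returns the result of $E_1\ \mathrm{AND}\ E_2$ together with the mappings of $E_1$ that are compatible with no mapping of $E_2$. FILTER selects, an equality on an unbound variable being false, and SELECT projects. An expression or Boolean query is *true* if its result is nonempty.

**Constraints and Chase.** A constraint is a tuple-generating dependency (TGD) $\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$ or an equality-generating dependency (EGD) $\varphi(\bar x)\to x_i=x_j$, where $\varphi$ and $\psi$ are conjunctions of triple patterns. A TGD is *full* if $\bar y$ is empty. Its *frontier* consists of the variables shared by body and head. Constraint sets $\Sigma$ are finite. A *$\Sigma$-document* is a document satisfying $\Sigma$, and two queries are *$\Sigma$-equivalent* if they agree on all $\Sigma$-documents.

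We use the standard chase, which applies a TGD only to a body match that does not extend to the head. A chase sequence with TGDs is *Datalog-first* [9] if it applies a non-full TGD only when no full one is applicable.

**Safety.** There are two ways in [15] to assign positions to triples. In the first translation scheme, the positions are subject, predicate, and object. In the second, which requires all predicates of $\Sigma$ to be constants, each predicate has its own subject and object position.

The *affected* positions form the least set that contains the positions of all existential variables, and contains the head positions of a frontier variable whenever it contains all its body positions. For each frontier variable $x$ whose body positions are all affected, the *propagation graph* has edges from these positions to the head positions of $x$. It also has *special* edges from them to the positions of the existential variables of the same TGD. A set is *safe* if, under at least one of the two schemes, no cycle contains a special edge. Dropping the restriction to affected positions gives *weak acyclicity*, which implies safety.

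**General notation.** Let $\exp_0(n)=n$ and $\exp_{r+1}(n)=2^{\exp_r(n)}$. Constants in asymptotic notation may depend on $\Sigma$ and on the OPT-rank.

## 3 OPT Elimination under Safe Constraints

We first define the quantity to be determined.

**Definition 1.** A query is *$\Sigma$-conjunctive* if it is $\Sigma$-equivalent to an AND-only query. Let $\mathrm{cost}_\Sigma(r,n)$ be the least $m$ such that every $\Sigma$-conjunctive query of OPT-rank at most $r$ and size at most $n$ has a $\Sigma$-equivalent AND-only query of size at most $m$. □

**Example 1.** If $\Sigma$ requires every person to have a name, then OPT can be replaced by AND in $(x,\mathit{type},\mathit{Person})\ \mathrm{OPT}\ (x,\mathit{name},y)$. This is an instance of [15, Lemma 5], and the size does not change. □

In general, the size grows by one exponential for each level of nesting.

**Theorem 1.** There is a set $\Sigma_{\rm cnt}$, weakly acyclic under the second translation scheme, with the following property. For all $r\ge2$ and $n\ge1$ there is a Boolean $\Sigma_{\rm cnt}$-conjunctive query $Q_{r,n}$ of OPT-rank $r$ and size $O(n)$ such that every $\Sigma_{\rm cnt}$-equivalent OPT-free query has size at least $(\exp_r(n)-1)/3$. □

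The construction uses nested binary counters, an idea going back to Stockmeyer [16]: the numerals of one layer are the bit positions of the next. The query says that every numeral has a successor. The constraints make successors count correctly and identify numerals of equal value. Once the whole counting sequence is present, no further numeral can be added, so the query is equivalent to the existence of that sequence.

No safe set does worse.

**Theorem 2.** Let $\Sigma$ be a fixed safe set of TGDs and EGDs.

1. $\mathrm{cost}_\Sigma(1,n)$ is bounded by a polynomial in $n$.
2. For every fixed $r\ge2$, $\mathrm{cost}_\Sigma(r,n)\le\exp_r(O(n))$. □

For the second part we take the core $A$ of a chased AND-only equivalent. Given two subsets $P,P'$ of a suitable part of $A$, we delete triples from $A\times A$ so that the constraints still hold. The query keeps its answer if $P=P'$ and loses it if $|P|\ne|P'|$. A decomposition in the style of Feferman and Vaught [6] turns this into a bounded-depth circuit for the parity of $|P|$. Håstad's lower bound [8] then limits the size of $A$. Circuit lower bounds were used for homomorphism preservation in [13], through a different reduction.

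**Corollary 1.** For every fixed $r\ge2$, $\mathrm{cost}_{\Sigma_{\rm cnt}}(r,n)=\exp_r(\Theta(n))$. □

In particular, the worst case jumps from polynomial at rank one to doubly exponential at rank two.

## 4 Reducing the OPT-Rank

Evaluation at OPT-rank $s$ is $\Sigma^P_{s+1}$-complete [15, Theorem 4], so an optimizer might settle for removing a few levels of nesting. For our examples, the price can be determined up to a constant factor.

**Theorem 3.** Fix $2\le s\le r$. The smallest query of OPT-rank at most $s$ that is $\Sigma_{\rm cnt}$-equivalent to $Q_{r,n}$ has size $\Theta(\exp_{r-s}(n))$. □

The lower bound uses both preceding theorems. A smaller query of rank $s$ would, by Theorem 2, have an AND-only equivalent that is too small for Theorem 1. This argument needs the two towers to have exactly the same height.

## 5 Chase Termination

Safety was introduced to make the chase terminate in polynomially many steps. The Chase & Backchase algorithm needs only one terminating order of steps, which is also what stratification guarantees [10]. It is natural to ask whether such an order suffices to bound the size of rewritings. It does not.

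**Theorem 4.** There is a fixed set $\Sigma_{\rm halt}$ of TGDs with the following properties.

1. On every document with $m$ terms, every Datalog-first chase sequence has length $O(m^4)$.
2. No computable function bounds $\mathrm{cost}_{\Sigma_{\rm halt}}(2,n)$. This remains true if the given queries are Boolean, have only two OPT operators and no UNION or FILTER, and the rewriting may be any OPT-free query. □

The construction rests on five rules. Here $R(x,y)$ stands for the triple $(x,R,y)$, and $o$ is a constant.

$$\begin{array}{ll}
(t_1)& S(u,x)\to \mathit{Scan}(x,o),\ \mathit{Ge}(x,o)\\
(t_2)& \mathit{Scan}(x,p),\ S(p,p')\to \mathit{Scan}(x,p')\\
(t_3)& \mathit{Scan}(x,p),\ H(p,p)\to\exists y\ S(x,y)\\
(t_4)& \mathit{Ge}(x,p),\ S(x,x'),\ S(p,p')\to \mathit{Ge}(x',p')\\
(t_5)& \mathit{Ge}(x,p),\ H(p,p)\to S(x,x)
\end{array}$$

Call $p$ a *stop* if $H(p,p)$ holds. Call a term a *dead end* if it has an incoming $S$-edge but no outgoing one. By $(t_1)$–$(t_3)$, a single $S$-walk from $o$ to a stop excludes all dead ends. Rules $(t_4)$ and $(t_5)$ measure each new chain of nulls against that walk and close it with a loop once it is equally long.

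Further full TGDs run a Turing machine along the $S$-edges and mark its halting time as a stop. The query supplies an input and asserts that there is no dead end. If the machine halts, this universal statement is equivalent to the existence of a walk roughly as long as the computation.

**Corollary 2.** There is a first-order sentence that is preserved under homomorphisms between finite models of $\Sigma_{\rm halt}$, but is not equivalent on these models to any existential-positive sentence. □

It remains to consider *safe restriction*, the second condition proposed in [15].

**Proposition 1.** The set in Theorem 4 can be chosen to be safely restricted in the sense of [15, Definitions 11–14], under the second translation scheme. □

**Remark 1.** Thus Theorem 2 does not extend to safe restriction as defined there. The proof exploits a gap in that definition: it also produces a safely restricted set whose chase does not terminate, contrary to [15, Theorem 11]. We make no claim about the later notion of inductive restriction [10]. □

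## 6 Conclusion

Under a fixed safe constraint set, rewriting a query of OPT-rank $r\ge2$ into an AND-only equivalent costs at most $r$ exponentials, and weakly acyclic constraints can force all of them. A polynomial Datalog-first chase gives no computable bound at rank two.

Our examples leave two cases undecided. Theorem 1 uses constraints, so it does not determine $\mathrm{cost}_\emptyset(r,n)$. Also, $\Sigma_{\rm halt}$ has infinite chase sequences that are not Datalog-first, and we do not know whether termination of all sequences implies a computable bound.

# Appendix

## A Proofs of the Results on Safe Constraints

### A.1 Background

**The chase.** Every chase sequence with a safe set is finite [15, Theorem 8]. Under the second scheme, an EGD may turn a null in predicate position into a predicate of $\Sigma$. This happens at most once per input triple, so termination is unaffected.

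If the chase of $I$ succeeds with result $J$, then $J\models\Sigma$, and every homomorphism from $I$ to a model of $\Sigma$ factors through the natural map $I\to J$. If the chase fails, there is no such homomorphism [5].

**Circuits.** For fixed $d\ge2$, a depth-$d$ circuit with AND and OR gates of unbounded fan-in and negations at the inputs needs $2^{\Omega(m^{1/(d-1)})}$ gates to compute the parity of $m$ bits [8].

**Branches.** We need a first-order version of the union normal form [11], with size bounds. Write $V(\theta)$ for the set of free variables of $\theta$. The set $B(E)$ of *branches* of an expression $E$ is defined as follows.

- $B(t)=\{t\}$ for a triple pattern $t$.
- $B(E_1\ \mathrm{UNION}\ E_2)=B(E_1)\cup B(E_2)$.
- $B(E_1\ \mathrm{AND}\ E_2)=\{\theta_1\wedge\theta_2:\theta_i\in B(E_i)\}$.
- $B(E_1\ \mathrm{OPT}\ E_2)$ consists of $B(E_1\ \mathrm{AND}\ E_2)$ and, for each $\theta_1\in B(E_1)$, the formula
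$$\theta_1\wedge\bigwedge_{\theta_2\in B(E_2)}\neg\exists\big(V(\theta_2)\setminus V(\theta_1)\big)\,\theta_2 .$$
- $B(E\ \mathrm{FILTER}\ R)=\{\theta\wedge R_\theta:\theta\in B(E)\}$. Here $R_\theta$ replaces $\mathit{bnd}(x)$ by the truth value of $x\in V(\theta)$, and replaces equalities with a variable outside $V(\theta)$ by false.

We call the conjuncts $\neg\exists\bar y\,\theta'$ *negative* and all others *basic*.

**Lemma 1.** Let $E$ have size $n$ and OPT-rank $r$.

1. $\nu\in[\![E]\!]_D$ if and only if some $\theta\in B(E)$ has $V(\theta)=\mathrm{dom}(\nu)$ and $D\models\theta[\nu]$.
2. The basic conjuncts of a branch contain at most $n$ atoms, and every free variable occurs in a basic triple pattern.
3. There are fewer than $2^n$ branches. Each has fewer than $2^n$ negative conjuncts, nested to depth at most $r$. □

*Proof.* Use induction on $E$. The clauses mirror the semantics, which gives (1) and (2). For operands of sizes $n_1,n_2$, a binary operator produces at most $2^{n_1+n_2}-1$ branches; for OPT the count is at most $(2^{n_1}-1)2^{n_2}$. Each branch has at most $(2^{n_1}-1)+(2^{n_2}-1)$ negative conjuncts, and only OPT increases their nesting depth. ∎

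Branches of OPT-free expressions have no negative conjuncts, so we obtain the following.

**Lemma 2.** If an OPT-free Boolean query of size $k$ is true in $D$, then there are at most $k$ triples of $D$ such that it is true in every document containing them. □

### A.2 Proof of Theorem 1

**Constraints.** In this proof, $R(x_1,\dots,x_k)$ abbreviates the triples $(t,R_1,x_1),\dots,(t,R_k,x_k)$ with a fresh variable $t$. This variable is universal in a rule body and existential in a head. A relational instance is encoded with one fresh IRI per fact.

Let $0,1,e$ be constants. The set $\Sigma_{\rm cnt}$ consists of the following rules, with one copy of $(c_8)$ for each choice of $\beta,\gamma\in\{0,1\}$.

$$\begin{array}{ll}
(c_1)&\mathit{Base}(y,z),\ \mathit{Next}(x,x')\to\exists b\ \mathit{Bit}(y,x,b)\\
(c_2)&\mathit{Bit}(y,x,b),\ \mathit{Bit}(y,x,b')\to b=b'\\
(c_3)&\mathit{Zero}(y),\ \mathit{Next}(x,x')\to \mathit{Bit}(y,x,0)\\
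(c_4)&\mathit{Base}(y,z),\ \mathit{Base}(y',z)\to \mathit{Agree}(y,y',z)\\
(c_5)&\mathit{Agree}(y,y',x),\ \mathit{Bit}(y,x,b),\ \mathit{Bit}(y',x,b),\ \mathit{Next}(x,x')\to \mathit{Agree}(y,y',x')\\
(c_6)&\mathit{Agree}(y,y',e)\to y=y'\\
(c_7)&\mathit{Base}(y,z),\ \mathit{Inc}(y,y')\to \mathit{Base}(y',z),\ \mathit{Carry}(y,z,1)\\
(c_8)&\mathit{Inc}(y,y'),\ \mathit{Bit}(y,x,\beta),\ \mathit{Carry}(y,x,\gamma),\ \mathit{Next}(x,x')\\
&\qquad\to \mathit{Bit}(y',x,\beta\oplus\gamma),\ \mathit{Carry}(y,x',\beta\wedge\gamma)\\
(c_9)&\mathit{Inc}(y,y'),\ \mathit{Carry}(y,e,0)\to \mathit{Next}(y,y')\\
(c_{10})&\mathit{Carry}(y,e,1)\to \mathit{Next}(y,e)
\end{array}$$

Special edges enter only subject positions and the object position of $\mathit{Bit}_3$. No frontier variable occurs in these positions, so no edge leaves them. The set is therefore weakly acyclic.

**Queries.** Put $N_\ell=\exp_\ell(n)$. Take new constants $a_0,\dots,a_{n-1},z_1,\dots,z_r$, and set $z_0=a_0$ and $a_n=e$. Let $F$ be the conjunction of $\mathit{Next}(a_j,a_{j+1})$ for $j<n$, and of $\mathit{Zero}(z_\ell)$ and $\mathit{Base}(z_\ell,z_{\ell-1})$ for $1\le\ell\le r$.

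Write $\wedge$ for AND. Write $E_1\setminus E_2$ for $(E_1\ \mathrm{OPT}\ E_2)\ \mathrm{FILTER}\ \neg\mathit{bnd}(t)$, where $t$ is always bound by $E_2$ and does not occur in $E_1$. This returns the mappings of $E_1$ that have no compatible mapping in $E_2$ [1, 15]. The encoding of atoms supplies such a $t$ in each case below. Variables other than the displayed parameter are fresh in every use of an abbreviation.

$$\begin{aligned}
\mathit{Num}_1(y)&:=\Big(\mathit{Base}(y,z_0)\wedge\bigwedge_{j<n}\mathit{Bit}(y,a_j,b_j)\Big)\ \mathrm{FILTER}\bigwedge_{j<n}(b_j=0\vee b_j=1)\\
\mathit{Num}_{\ell+1}(y)&:=\mathit{Base}(y,z_\ell)\setminus\big((\mathit{Num}_\ell(x)\wedge \mathit{Bit}(y,x,b))\ \mathrm{FILTER}\ \neg(b=0\vee b=1)\big)\\
\mathit{Full}_\ell&:=\mathit{Zero}(z_\ell)\setminus\big(\mathit{Num}_\ell(y)\wedge(\mathit{Base}(y,z_{\ell-1})\setminus \mathit{Inc}(y,y'))\big)\\
\mathit{Walk}_\ell&:=\bigwedge_{j<N_\ell}\mathit{Inc}(x_j,x_{j+1}),\quad\text{where }x_0=z_\ell .
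\end{aligned}$$

Define

$$Q_{r,n}:=\mathrm{SELECT}_\emptyset\Big(F\wedge\bigwedge_{\ell=1}^r \mathit{Full}_\ell\Big),\qquad
q_{r,n}:=\mathrm{SELECT}_\emptyset\Big(F\wedge\bigwedge_{\ell=1}^r \mathit{Walk}_\ell\Big).$$

The OPT-rank of $\mathit{Num}_\ell$ is $\ell-1$, and that of $\mathit{Full}_\ell$ is $\max(\ell,2)$. Hence $Q_{r,n}$ has rank $r$ and size $O(n)$.

**Equivalence.** Call the terms satisfying $\mathit{Num}_\ell$ *$\ell$-numerals*. Given $F$, the expression $\mathit{Full}_\ell$ says that each of them has an $\mathit{Inc}$-successor.

**Lemma 3.** Let $1\le\ell\le r$, and suppose that $F,\mathit{Walk}_1,\dots,\mathit{Walk}_{\ell-1}$ are true in a $\Sigma_{\rm cnt}$-document. Then $\mathit{Full}_\ell$ is true if and only if $\mathit{Walk}_\ell$ is. In every match of $\mathit{Walk}_\ell$, the terms $x_0,\dots,x_{N_\ell-1}$ list the $\ell$-numerals without repetition, and $x_0,\dots,x_{N_\ell-1},e$ is a $\mathit{Next}$-walk. □

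*Proof.* We use induction on $\ell$. Let $u_0=z_{\ell-1},u_1,\dots,u_{N_{\ell-1}-1}$ be the constants $a_j$ if $\ell=1$, and the list of $(\ell-1)$-numerals otherwise. Followed by $e$, they form a $\mathit{Next}$-walk.

By $(c_1)$ and $(c_2)$, each $y$ with $\mathit{Base}(y,z_{\ell-1})$ has exactly one $\mathit{Bit}$-value $b_j$ at each $u_j$. So $y$ is an $\ell$-numeral exactly when all $b_j$ lie in $\{0,1\}$. In that case put $\mathrm{val}(y)=\sum_j b_j2^j<N_\ell$. The rules give four facts.

- By $(c_4)$–$(c_6)$, val is injective.
- By $F$ and $(c_3)$, $z_\ell$ is an $\ell$-numeral of value $0$.
- By $(c_7)$ and $(c_8)$, an $\mathit{Inc}$-successor $y'$ of an $\ell$-numeral $y$ is an $\ell$-numeral of value $\mathrm{val}(y)+1\bmod N_\ell$.
- For such $y$ and $y'$, rules $(c_9)$ and $(c_{10})$ give $\mathit{Next}(y,y')$ if $\mathrm{val}(y)<N_\ell-1$, and $\mathit{Next}(y,e)$ otherwise.

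If $\mathit{Full}_\ell$ is true, we can follow $\mathit{Inc}$ from $z_\ell$ indefinitely, so $\mathit{Walk}_\ell$ is true. Conversely, a match of $\mathit{Walk}_\ell$ has $\mathrm{val}(x_j)=j$ for $j<N_\ell$. By injectivity these are all the $\ell$-numerals, and each has a successor. The fourth fact gives the $\mathit{Next}$-walk. ∎

It follows that $Q_{r,n}$ is $\Sigma_{\rm cnt}$-equivalent to the AND-only query $q_{r,n}$.

**Lower bound.** We define a model $M$ with elements $\langle\ell,v\rangle$ for $0\le\ell\le r$ and $0\le v<N_\ell$. Identify $\langle\ell,0\rangle$ with $z_\ell$ and $\langle0,j\rangle$ with $a_j$, and let $\langle\ell,N_\ell\rangle$ denote $e$. Include $\mathit{Next}(\langle\ell,v\rangle,\langle\ell,v+1\rangle)$ for all these elements. For $\ell\ge1$, $y=\langle\ell,v\rangle$, and $u_j=\langle\ell-1,j\rangle$, also include:

- $\mathit{Zero}(z_\ell)$, $\mathit{Base}(y,z_{\ell-1})$, and $\mathit{Inc}(y,\langle\ell,v+1\bmod N_\ell\rangle)$;
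- $\mathit{Bit}(y,u_j,b)$ for $j<N_{\ell-1}$, where $b$ is bit $j$ of $v$;
- $\mathit{Bit}(y,\langle\ell',j\rangle,0)$ for $\ell'\ne\ell-1$ and $j<N_{\ell'}$;
- $\mathit{Carry}(y,u_j,\gamma)$ for $j\le N_{\ell-1}$, where $\gamma=1$ if $2^j$ divides $v+1$ and $\gamma=0$ otherwise;
- $\mathit{Agree}(y,\langle\ell,v'\rangle,u_j)$ for $j\le N_{\ell-1}$ and $v'<N_\ell$ with $v\equiv v'\pmod{2^j}$.

These facts describe binary comparison and increment, so $M$ satisfies $\Sigma_{\rm cnt}$ and $q_{r,n}$.

For $0<v<N_r$, obtain $M_v$ by deleting all facts that mention $\langle r,v\rangle$. It still satisfies $\Sigma_{\rm cnt}$, since every required head fact mentions only terms of the body match and $0,1,e$. However, $\mathit{Walk}_r$ is false in $M_v$.

Take an equivalent OPT-free query of size $k$. The triples of $M$ given by Lemma 2 belong to at most $k$ facts, which mention at most $3k$ elements. The query is false in every $M_v$, so these elements include all $\langle r,v\rangle$ with $0<v<N_r$. Hence $3k\ge N_r-1$. ∎

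### A.3 Proof of Theorem 2

Let $Q=\mathrm{SELECT}_W(E)$ be $\Sigma$-conjunctive, of size $n$ and OPT-rank at most $r$. All queries that are empty on every $\Sigma$-document are equivalent to one another, so they contribute only a constant to the cost. Assume that $Q$ is not of this kind.

#### The core

**Lemma 4.** There are a $\Sigma$-document $A$ and a mapping $\mu$ with the following properties. Let $K$ consist of the values of $\mu$ and the constants of $Q$ and $\Sigma$.

1. For every $\Sigma$-document $D$, we have $\mu\in[\![Q]\!]_D$ if and only if some homomorphism $A\to D$ fixes $K$ pointwise.
2. Every homomorphism $A\to A$ that fixes $K$ pointwise is an automorphism.
3. $Q$ has a $\Sigma$-equivalent AND-only query of size at most $(|\mathrm{dom}(A)|+3n)^3$. □

*Proof.* Let $q$ be an AND-only equivalent, and let $W'$ be the set of selected variables that occur in its body. Since $q$ has an answer on some $\Sigma$-document, these variables occur in $Q$, so $|W'|\le3n$. Every constant of $q$ occurs in $Q$ or $\Sigma$. Otherwise, renaming it in that document would leave an answer to $Q$ but none to $q$.

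Chase the body of $q$, with its variables read as nulls. The chase succeeds, giving a result $J$ and a natural map $g$. Put $\mu=g|_{W'}$, and let $A$ be the core of $J$ with $K$ held fixed. A retract of a model of TGDs and EGDs is again a model. Property (1) follows from the factorization property of the chase, and (2) holds for every finite core.

For (3), we must allow for selected variables that the chase has identified. The *representatives* of $a\in\mathrm{dom}(A)$ are the variables $x\in W'$ with $\mu(x)=a$, together with $a$ itself if it is a constant of $Q$ or $\Sigma$. If there are none, give $a$ one fresh variable. Let $q'$ select $W'$ from the conjunction of all triple patterns whose entries represent a triple of $A$. This query has the stated size.

Suppose $a$ has distinct representatives $u,v$. Then the chase applied an EGD to two distinct terms that end up as $a$. So this EGD has a body match in $A$ sending both equated variables to $a$. Lift the match to the body of $q'$, using $u$ and $v$ for these two variables. It follows that every match of $q'$ in a $\Sigma$-document gives $u$ and $v$ the same value.

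The answers to $q'$ on a $\Sigma$-document $D$ are therefore the mappings $h\circ\mu$, where $h:A\to D$ is a homomorphism fixing the constants of $Q$ and $\Sigma$. These are exactly the answers to $q$. ∎

Put $\Delta=\mathrm{dom}(A)\cup K$, and note that $|K|=O(n)$. It remains to bound $|\Delta|$.

#### Levels

Give unaffected positions level $0$. The level of an affected position is one plus the largest number of special edges on a path ending there. By safety, all levels are at most a constant $d$.

Each of the three *slots* of a triple has the level of its position, or level $0$ if $\Sigma$ has no position for it. The level thus depends only on the slot and on which constant of $\Sigma$, if any, is the predicate of the triple.

For a frontier variable $x$ of a TGD, let $\lambda(x)$ be the least level of its body occurrences. Then:

- **(L1)** Every head occurrence of $x$ has level at least $\lambda(x)$.
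- **(L2)** Every occurrence of an existential variable of that TGD has level greater than $\lambda(x)$.

If $x$ has an unaffected body occurrence, both hold because $\lambda(x)=0$. Otherwise they follow from the edges of the propagation graph.

For each TGD and each tuple of frontier values that extends to a body match in $A$, fix witnesses in $A$ for the existential variables. For $X\subseteq\Delta$, let $X^+$ consist of $X$, $K$, and the witnesses fixed for tuples over $X$. Its size is polynomial in $|X|+n$.

#### OPT-rank at most one

Choose a branch $\theta$ and an assignment $\nu$ witnessing $\mu\in[\![Q]\!]_A$. Let $X_{-1}$ consist of $K$ and the values of $\nu$, and put $X_i=X_{i-1}^+$. Let $A'$ consist of the triples of $A$ in which every slot of level $i$ holds a term of $X_i$.

The EGDs hold in $A'\subseteq A$. For a body match of a TGD in $A'$, each frontier variable $x$ has its value in $X_{\lambda(x)}$. Let $j$ be the largest $\lambda(x)$, or $-1$ if the frontier is empty. The fixed witnesses lie in $X_{j+1}$, so by (L1) and (L2) the head triples belong to $A'$. Thus $A'\models\Sigma$.

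The basic conjuncts of $\theta[\nu]$ hold in $A'$. Its negative conjuncts negate monotone formulas, so they hold in $A'$ too. By Lemma 4(1) and (2), $A'=A$. Hence $|\mathrm{dom}(A)|\le|X_d|$, which is polynomial in $n$. Lemma 4(3) gives the first part of the theorem.

#### Higher OPT-rank

Let $A_i$ be the set of terms that occupy a slot of level at most $i$ in $A$. Thus $A_{-1}=\emptyset$ and $A_d=\mathrm{dom}(A)$. Fix $0\le i\le d$ and put

$$U=A_i\setminus A_{i-1}^+ .$$

We will bound $|U|$. Form the direct product $A\times A$, identifying $(k,k)$ with $k$ for $k\in K$. Given $P,P'\subseteq U$, call a pair $(a,a')$ *mixed* if exactly one of $a\in P$ and $a'\in P'$ holds. Let $D(P,P')$ consist of the triples of $A\times A$ that have no mixed pair in a slot of level at most $i$. Say that $(P,P')$ is *accepted* if $\mu\in[\![Q]\!]_{D(P,P')}$.

**Lemma 5.** Every pair $(P,P)$ is accepted. If $(P,P')$ is accepted, then $|P|=|P'|$. □

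*Proof.* We first show that $D(P,P')\models\Sigma$. EGDs are preserved by products and subsets. A body match of a TGD projects to two body matches in $A$. Pairing their fixed witnesses gives a head match in $A\times A$, and we check that none of its triples is deleted.

- Constants are not mixed, since $K\cap U=\emptyset$.
- If the value of a frontier variable $x$ is mixed, then $\lambda(x)>i$. By (L1), it occupies only head slots of level greater than $i$.
- If some frontier variable has $\lambda(x)\ge i$, then by (L2) the witnesses occupy only slots of level greater than $i$. Otherwise both projected frontier tuples lie in $A_{i-1}$. Their witnesses then lie in $A_{i-1}^+$, outside $U$, so the witness pairs are not mixed.

Lemma 4(1) therefore applies to $D(P,P')$. The diagonal map $a\mapsto(a,a)$ shows that $(P,P)$ is accepted.

If $(P,P')$ is accepted, there is a homomorphism $a\mapsto(f(a),g(a))$ from $A$ to $D(P,P')$ that fixes $K$. By Lemma 4(2), $f$ and $g$ are automorphisms. They fix the constants of $\Sigma$ and map no other term to such a constant. Hence $f$, $g$, and their pairing preserve the levels of slots. So $f$ and $g$ permute $A_i$, and $(f(a),g(a))$ is not mixed for any $a\in A_i$. This gives $f^{-1}(P)=g^{-1}(P')$, and thus $|P|=|P'|$. ∎

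**Lemma 6.** There is a family $\mathcal R$ of at most $\exp_{r+1}(O(n))$ subsets of $U$ such that, for every $P\subseteq U$, some $P^*\in\mathcal R$ makes $(P,P^*)$ accepted. □

*Proof.* For a branch $\theta$, a set $P\subseteq U$, and an assignment $\nu:V(\theta)\to\Delta$, define the *type* $\mathrm{tp}_\theta(P,\nu)$ recursively. It records:

- the truth value in $A$ under $\nu$ of each atom in the basic conjuncts;
- for each free variable, whether its value lies in $P$, and which constant of $\Sigma$ it is, if any;
- for each negative conjunct $\neg\exists\bar y\,\theta'$, the set of types $\mathrm{tp}_{\theta'}(P,\rho)$, where $\rho:V(\theta')\to\Delta$ agrees with $\nu$ outside $\bar y$.

We claim that the truth of $\theta$ in $D(P,P')$ under a paired assignment $\nu\times\nu'$ depends only on $\mathrm{tp}_\theta(P,\nu)$ and $\mathrm{tp}_\theta(P',\nu')$. An equality holds exactly when it holds in both coordinates. A triple pattern must in addition have no mixed pair at level at most $i$, which the second item determines. By induction, $\exists\bar y\,\theta'$ holds exactly when some pair of types, one from each recorded set, makes $\theta'$ true. Quantifiers may range over all of $\Delta^2$ by Lemma 1(2). This proves the claim.

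Let $\tau_j$ be the largest number of types of a branch whose negative conjuncts nest to depth at most $j$. By Lemma 1,

$$\tau_0\le2^{O(n)},\qquad \tau_{j+1}\le2^{O(n)+2^n\tau_j}.$$

Hence $\tau_r\le\exp_{r+1}(O(n))$.

For each $P$, choose $\theta_P\in B(E)$ and $\nu_P\times\nu'_P$ witnessing that $(P,P)$ is accepted. Both $\nu_P$ and $\nu'_P$ restrict to $\mu$ on $W$. Call $(\theta_P,\mathrm{tp}_{\theta_P}(P,\nu_P))$ the *key* of $P$. Let $\mathcal R$ contain one set for each key that occurs, so that $|\mathcal R|\le2^n\tau_r$. If $P^*\in\mathcal R$ has the same key as $P$, then by the claim $\nu_P\times\nu'_{P^*}$ satisfies $\theta_P$ in $D(P,P^*)$. This assignment restricts to $\mu$, so $(P,P^*)$ is accepted. ∎

By Lemmas 5 and 6,

$$|P|\text{ is odd}\iff (P,P^*)\text{ is accepted for some }P^*\in\mathcal R\text{ of odd size.}$$

We express the right side as a circuit whose inputs are the bits $[a\in P]$ for $a\in U$. For fixed $P^*$, membership of a given triple in $D(P,P^*)$ is a constant or a conjunction of at most three input literals.

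Introduce one AND gate for each $P^*$, each branch $\theta$ of a subexpression of $E$, and each assignment $V(\theta)\to\Delta^2$. The basic conjuncts of $\theta$ supply constants and literals to this gate. Each negative conjunct $\neg\exists\bar y\,\theta'$ supplies the negated gates for $\theta'$ under all values of $\bar y$. A final OR gate ranges over the odd $P^*$, the branches of $E$, and the assignments that restrict to $\mu$.

There are at most $2n$ subexpressions and $3n$ variables. Moving negations to the inputs at most doubles the number of gates. We obtain a circuit for parity on $|U|$ bits, of depth at most $r+2$, with at most $|\mathcal R|\,2^{O(n)}|\Delta|^{6n}$ gates. Håstad's theorem gives, for a suitable constant $c$,

$$|U|=O(Z^{r+1}),\qquad\text{where } Z=\exp_r(cn)+(\log|\Delta|)^2 .$$

Here we used $n\log|\Delta|\le n^2+(\log|\Delta|)^2$.

Consequently $|A_i|\le|A_{i-1}^+|+O(Z^{r+1})$ for every $i$. The number of levels is constant, so $|\Delta|\le Z^{c'}$ for a constant $c'$. If $(\log|\Delta|)^2>\exp_r(cn)$, this inequality bounds $|\Delta|$ by a constant. Otherwise

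$$|\Delta|\le(2\exp_r(cn))^{c'}=\exp_r(O(n)).$$

Lemma 4(3) completes the proof. ∎

### A.4 Proof of Theorem 3

*Lower bound.* An equivalent query of rank at most $s$ and size $m$ is $\Sigma_{\rm cnt}$-conjunctive. By Theorems 1 and 2, there is a constant $C$ with

$$\exp_r(n)\le3\exp_s(Cm)+1\le\exp_s(Cm+2).$$

Hence $m\ge(\exp_{r-s}(n)-2)/C$.

*Upper bound.* Put $j=r-s$. For $j=0$, take $Q_{r,n}$ itself. Otherwise replace $\mathit{Full}_1,\dots,\mathit{Full}_j$ by $\mathit{Walk}_1,\dots,\mathit{Walk}_j$, and redefine $\mathit{Num}_{j+1}(y)$ as

$$\Big(\mathit{Walk}_j\wedge \mathit{Base}(y,z_j)\wedge\bigwedge_{i<N_j}\mathit{Bit}(y,x_i,b_i)\Big)\ \mathrm{FILTER}\bigwedge_{i<N_j}(b_i=0\vee b_i=1),$$

where the $x_i$ are the terms of this copy of $\mathit{Walk}_j$. By Lemma 3, the new expression defines the same numerals whenever $F$ and the first $j$ walks are true. It has rank $0$, so the whole query has rank $\max(r-j,2)=s$. The size of the query is $O(N_j)$. ∎

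## B Proofs of the Results on Chase Termination

### B.1 Proof of Theorem 4

**The machine.** Fix a deterministic one-tape Turing machine whose halting problem on nonempty inputs is undecidable. We may assume that cell $0$ holds a marker $\triangleright$ and is never visited, that the head starts on cell $1$, and that the machine begins with a step in which the head stays in place.

For an input $w$ of length $n$, let $T(t,j)$ be the content of cell $j$ at time $t$, including the state if the head is there. Write $\sqcup$ for the blank. There is a fixed function $\delta$ with $\delta(\sqcup,\sqcup,\sqcup)=\sqcup$ and

$$T(t+1,j)=\delta\big(T(t,j-1),T(t,j),T(t,j+1)\big)\qquad(j\ge1).$$

Row $0$ is blank exactly at the cells $j>n$. In general, $T(t,j)=\sqcup$ for $j>\max(t,n)$.

**Constraints.** The set $\Sigma_{\rm halt}$ consists of $(t_1)$–$(t_5)$ and the following full TGDs. Here $a,b,c$ range over cell contents, and $h$ over those with a halting state.

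$$\begin{array}{ll}
(t_6)&S(x,y)\to H(x,y)\\
(t_7)&H(x,y),\ S(y,z)\to H(x,z)\\
(t_8)&\mathit{Yes}(o,v),\ \mathit{No}(o,v),\ S(u,x)\to S(x,x)\\
(m_1)&S(t,t')\to C_\triangleright(t',o)\\
(m_2)&C_\sqcup(o,p),\ S(p,p')\to C_\sqcup(o,p')\\
(m_3)&C_a(t,p),\ C_b(t,p'),\ C_c(t,p''),\ S(p,p'),\ S(p',p''),\ S(t,t')\to C_{\delta(a,b,c)}(t',p')\\
(m_4)&C_h(t,p)\to H(t,t)
\end{array}$$

**Termination.** Count $o$ among the $m$ input terms. Only $(t_3)$ creates nulls, and it fires at most once for each value of $x$. The created nulls therefore form at most $m$ chains. Give input terms depth $0$, and give the null created for $x$ the depth of $x$ plus one.

Suppose that $(t_3)$ is ever applied to a created null, and consider the first such step. At that time at most $2m$ terms occur as subjects or objects. The $\mathit{Scan}$-facts with a created null as subject arise only from $(t_1)$ and $(t_2)$. So there is an $S$-walk from $o$ to a stop. Choose a shortest one, $o=p_0,\dots,p_L$. Then $L<2m$, and the walk persists for the rest of the chase.

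Now suppose that $(t_3)$ is applied to a null $x$ of depth at least $L+1$. Its chain contains an $S$-walk $x_0,\dots,x_L=x$ in which $x_0$ has an incoming edge. No full TGD is applicable at this moment. Thus $(t_1)$ and $(t_4)$ give $\mathit{Ge}(x_i,p_i)$ for all $i$, and $(t_5)$ gives $S(x,x)$. But then $(t_3)$ is not applicable to $x$, a contradiction.

Every chain thus has at most $2m$ nulls. There are $O(m^2)$ terms and $O(m^4)$ possible triples with a predicate of $\Sigma_{\rm halt}$. Each step adds such a triple, which proves the first part.

**Queries.** For an input $w$ of length $n$, take constants $p_0=o,p_1,\dots,p_{n+1}$. Let $F_w$ be the conjunction of the ground triples

$$S(p_j,p_{j+1})\ \ (j\le n),\qquad C_{T(0,j)}(o,p_j)\ \ (j\le n+1),\qquad \mathit{Yes}(o,p_1),\qquad \mathit{No}(o,o).$$

We express negation through conflicting variable bindings, as in [11, 15, 17]. Again writing $\wedge$ for AND, put

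$$\begin{aligned}
G&:=\big(S(u,x)\ \mathrm{OPT}\ (S(x,y)\wedge \mathit{Yes}(o,v))\big)\wedge \mathit{No}(o,v)\wedge \mathit{Yes}(o,v'),\\
Q_w&:=\mathrm{SELECT}_\emptyset\big((F_w\ \mathrm{OPT}\ G)\wedge \mathit{No}(o,v')\big).
\end{aligned}$$

This query has size $O(n)$ and two OPT operators.

**Lemma 7.** On $\Sigma_{\rm halt}$-documents, $Q_w$ is true if and only if $F_w$ is true and there is no dead end. □

*Proof.* If $F_w$ is false, so is $Q_w$. Suppose it is true. Then $o$ has at least one $\mathit{Yes}$-value and one $\mathit{No}$-value.

Assume first that these two sets of values are disjoint. A mapping of the inner OPT survives the join with $\mathit{No}(o,v)$ exactly when it leaves $v$ unbound. So $G$ is true exactly when there is a dead end. By the same argument for $v'$, the query is true exactly when $G$ is false.

If the sets share a value, $(t_8)$ excludes dead ends. The query is also true, because either $G$ is false or it has a mapping that gives $v'$ the shared value. ∎

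**Equivalence.** Suppose that the machine halts on $w$ after exactly $N$ steps. Put $L=2N+n+1$. Let $q_w$ be the Boolean AND-only query that extends $F_w$ by fresh variables $p_{n+2},\dots,p_L$ and the patterns $S(p_j,p_{j+1})$ for $n<j<L$.

If $Q_w$ is true, the walk in $F_w$ can be continued indefinitely, so $q_w$ is true. Conversely, take a match of $q_w$ in a $\Sigma_{\rm halt}$-document. By induction on $t$, rules $(m_1)$–$(m_3)$ give $C_{T(t,j)}(p_t,p_j)$ whenever $t\le N$ and $t+j\le L$. Row $N$ has a halting state at some cell $j\le N$, so $p_N$ is a stop by $(m_4)$. Rules $(t_1)$–$(t_3)$ then exclude dead ends, and $Q_w$ is true. Thus $Q_w$ is $\Sigma_{\rm halt}$-conjunctive.

**Lower bound.** Assume in addition that $N\ge n+2$. Define $M_w$ on $\{0,\dots,N\}$, identifying $j$ with $p_j$ for $j\le n+1$. It contains:

- $S(j,\min(j+1,N))$ for all $j$;
- $H(i,j)$ if $i<j$ or $i=j=N$;
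- $\mathit{Ge}(i,j)$ if $i\ge j$, and $\mathit{Scan}(i,j)$ for all $i,j$;
- $C_a(t,j)$ if $t=N$ or $T(t,j)=a$;
- $\mathit{Yes}(0,1)$ and $\mathit{No}(0,0)$.

The only stop is $N$, and all rules other than $(m_3)$ hold directly by these definitions. Rule $(m_3)$ holds if $t'=N$, since that row contains all symbols. Otherwise $t'=t+1$ and $t\le N-2$. If $p,p',p''$ are consecutive, the rule holds by the definition of $T$. If not, then $p\in\{N-1,N\}$ and $p'=p''=N$. These three cells are blank because $N-1>\max(t,n)$, and so is $T(t+1,N)$. Hence $M_w$ is a $\Sigma_{\rm halt}$-document, and $Q_w$ is true in it.

For $1\le g<N$, obtain $M_w^g$ by deleting all triples that mention $g+1$, and all triples $\mathit{Scan}(g,p)$ with $p>g$.

The full TGDs still hold. The subjects and objects in their heads are body terms or $o$, and the remaining $\mathit{Scan}$-facts of $g$ are closed under $(t_2)$ because $g$ has no successor. Rule $(t_3)$ holds because $g$ scans no stop and every other remaining number has a successor. But $g$ is a dead end, so $Q_w$ is false in $M_w^g$.

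Take an equivalent OPT-free query of size $k$. The triples of $M_w$ given by Lemma 2 mention at most $2k$ numbers. Every triple deleted in $M_w^g$ mentions $g$ or $g+1$, so these numbers must meet each of the $\lfloor N/2\rfloor$ pairs $\{1,2\},\{3,4\},\dots$. Hence $N\le4k+1$.

Thus every halting input satisfies $N\le\max(n+1,4k+1)$, where $k$ is the least size of an OPT-free equivalent of $Q_w$. A computable bound on $k$ in terms of $|Q_w|$ would decide the halting problem. ∎

### B.2 Proof of Corollary 2

Let $\varphi$ say that $o$ has an outgoing $S$-edge and that there is no dead end. On finite models of $\Sigma_{\rm halt}$, it is equivalent to the existence of an $S$-walk of positive length from $o$ to a stop. In one direction, an unending walk from $o$ reaches a cycle, whose terms are stops by $(t_6)$ and $(t_7)$. The other direction follows from $(t_1)$–$(t_3)$. The existence of such a walk is preserved under homomorphisms.

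An equivalent existential-positive sentence would be witnessed in every $M_w$ by at most $k$ triples, for a fixed $k$. It would be false in every $M_w^g$, so the counting argument above would give $N\le4k+1$ whenever $N\ge n+2$. This again contradicts the undecidability of the halting problem. ∎

### B.3 Proof of Proposition 1

Replace $(t_3)$ by the four TGDs

$$\begin{array}{ll}
\beta_i:&\mathit{Scan}(x,p),\ H(p,p)\to R_i(x,o)\qquad(i=1,2),\\
\gamma:&R_1(x,o),\ R_2(x,o)\to R_3(x,o),\\
\alpha:&R_3(x,o)\to\exists y\ S(x,y).
\end{array}$$

They imply $(t_3)$, and $\alpha$ applies to a created null only after that null scans a stop. Add all facts $R_i(j,0)$ to $M_w$, and also delete those with $j=g$ in $M_w^g$. The proof of Theorem 4 then goes through unchanged.

We recall what is needed from [15, Definitions 11–14]. The relation $\eta\prec_P\eta'$ requires an instance with nulls only in positions from $P$, and an $\eta$-step that makes $\eta'$ newly applicable so that it copies a null to its head. Let $f(\eta)$ be the set of body positions of $\eta$. With this $f$, every graph containing all pairs with $\eta\prec_{f(\eta)}\eta'$ is a restriction system. The constraints are safely restricted if all strongly connected components of such a graph are safe.

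Only $\beta_1$ and $\beta_2$ can make $\gamma$ newly applicable. For $\gamma$ to copy a null after a $\beta_i$-step, this null must already be the subject of an $R_{3-i}$-fact. That position is not in $f(\beta_i)$, so no edge into $\gamma$ is required. Only $\gamma$ can make $\alpha$ newly applicable. Hence $\{\alpha\}$ is a component of the least such graph, and it is safe. All other components consist of full TGDs and are safe too. ∎

For Remark 1, split $S(u,x)\to\exists y\,S(x,y)$ in the same way. The four resulting TGDs are safely restricted by the same argument. Starting from one edge between distinct terms, their chase extends an $S$-path forever.
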